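\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{On De Finetti's problem with Poissonian dividends and capital injection: a short proof of double barrier optimality in a spectrally positive Markov additive model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit De Finetti's problem with compulsory capital injection and with dividends restricted to Poisson times. For a spectrally positive Markov additive surplus with finitely many regimes and finite means, Bo, Wang and Yan proved that a double barrier strategy with finite, strictly positive dividend barriers is optimal. We give a short, self-contained proof. The discount rates may be any non-negative numbers such that a positive rate can be reached from every regime. We first use the balance equation of the surplus to pass to an auxiliary problem in which injections are free and a cost is paid at a killing time. Its one-period cost is an average of compositions of non-decreasing convex functions, which yields the barriers. One contraction and one submartingale inequality then give optimality among all admissible strategies. No scale functions, It\^o calculus, derivatives of value functions or preliminary reduction of the class of strategies are needed.
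\end{abstract}

\section{Introduction}

The dividend problem of De Finetti \cite{DF57} asks how a company should distribute its surplus so as to maximize the expected present value of the payments. In the bail-out version, shareholders must also keep the surplus non-negative, at a price $\phi>1$ per unit of injected capital. The expected answer is a double barrier strategy: inject only at zero, and pay out whatever exceeds an upper level.

For spectrally one-sided L\'evy processes this was confirmed in \cite{APP07} and \cite{BKY13}. Dividends restricted to Poisson times were treated in \cite{PY17} and \cite{ZCY17} for spectrally positive processes, and in \cite{MNP25} for processes with two-sided jumps. Bail-out problems with regime switching were solved in \cite{MMNP22}, \cite{MNPY23}, \cite{NPY20} and \cite{WYY22}, among others.

Our subject is Theorem 2.1 of Bo, Wang and Yan \cite{BWY22} (see also the later version \cite{BWY23}), which concerns Poissonian dividends in a spectrally positive Markov additive model. Their proof computes the value of a barrier strategy in a single regime by scale functions and excursion theory, separately for bounded and unbounded variation. It then checks smoothness and a Hamilton--Jacobi--Bellman inequality, and finally iterates over the switching times.

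The closest earlier work, and the most direct proof that we know, is due to Noba \cite{Noba26}, who replaces these computations by dynamic programming between dividend dates. For discount rates bounded away from zero, his results go well beyond \cite{BWY22}: he allows general modulating processes and renewal dividend dates, and he describes all optimal strategies. His argument has three steps. The first reduces the problem to strategies that inject minimally and never pay more than the surplus, and bounds their dividends and injections. The second studies a one-period operator, which contains the discounted cost of injections, on concave functions subject to slope conditions and to those bounds. The third locates the barriers through Laplace transforms of hitting times.

We also work between dividend dates, but we first remove the injections from the objective. Let $X$ be the uncontrolled surplus, $D$ and $R$ the cumulative dividends and injections, and $U=X-D+R$. Once discounting is replaced by killing at a random time $\zeta$, the payoff becomes
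\begin{equation}\label{key}
D_\zeta-\phi R_\zeta=\phi X_\zeta-\phi\,(\kappa D_\zeta+U_\zeta),\qquad \kappa:=1-1/\phi\in(0,1).
\end{equation}
As $X_\zeta$ is not controlled, the task is to minimize $\E[\kappa D_\zeta+U_\zeta]$. Injections are now free, and the cost increases with the surplus. This simplifies each of the three steps.
\begin{itemize}
\item No strategy has to be modified. Between dividend dates every controlled surplus lies above the reflected one, and monotonicity does the rest.
\item The one-period operator has no injection term. It composes a non-decreasing convex function with a random map of the form $x\mapsto a+(x\vee m)$, so it visibly preserves convexity.
\item The barriers are finite and strictly positive by one estimate at infinity and one at zero, each a single line.
\end{itemize}

The ingredients are classical. Exchanging control costs for holding costs through a balance equation is a device of storage theory; see Harrison and Taylor \cite{HT78}. The random map above is Lindley's recursion \cite{Lin52}, and obtaining a critical level from convexity is the base-stock argument of inventory theory \cite{BGG55}. Dividend problems at random dates, without injections, were treated as Markov decision problems by Albrecher, B\"auerle and Thonhauser \cite{ABT11}. Our contribution is the short proof that results from combining these ideas through \eqref{key}.

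Section \ref{sec:model} sets up the model and states the theorem. Section \ref{sec:aux} introduces the auxiliary problem and studies it over one period. Section \ref{sec:opt} passes to the infinite horizon and proves the theorem.

\section{Problem Formulation in a Markov Additive Model}\label{sec:model}

\subsection{Two facts about spectrally positive L\'evy processes}

A L\'evy process $\xi$ with $\xi_0=0$ is called spectrally positive if its jumps are all upward and it is not a subordinator. We use only two standard properties of such a process.
\begin{itemize}
\item[(F1)] If $\E|\xi_1|<\infty$, then $\E\sup_{t\le1}|\xi_t|<\infty$. This holds for every L\'evy process; see \cite[Theorem 25.18]{Sato99}.
\item[(F2)] Almost surely, $\inf_{s\le t}\xi_s<0$ for all $t>0$. See \cite[Theorem VII.1]{Ber96}, applied to $-\xi$; the case of a pure negative drift is obvious.
\end{itemize}

\subsection{The control problem}

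Let $Y$ be a continuous time Markov chain on a finite set $\mathcal E$. While $Y$ is in state $i$, the surplus $X$ moves as a spectrally positive L\'evy process $X^i$. When $Y$ passes from $i$ to $j$, the surplus jumps by a fresh copy of a random variable $J_{ij}\le0$. Let $N$ be a Poisson process of rate $\gamma>0$ with arrival times $T_1<T_2<\cdots$, and put $T_0=0$. These building blocks are independent. They are defined on a space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$ satisfying the usual conditions, and, as usual, $(X,Y,N)$ is adapted and Markov with respect to $(\mathcal F_t)$. We write $\PP_{x,i}$ when $X_0=x\ge 0$ and $Y_0=i$.

Given discount rates $(\delta_i)\in[0,\infty)^{\mathcal E}$, set $\Lambda_t=\int_0^t\delta_{Y_s}\dd s$. We make the following assumptions.
\begin{itemize}
\item[(A1)] All $X^i_1$ and $J_{ij}$ have finite means.
\item[(A2)] From every state, $Y$ can reach a state $j$ with $\delta_j>0$ (possibly the initial state itself).
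\end{itemize}
Neither restricts the result of \cite{BWY22}. Assumption (A1) is used in Sections 2.1 and 4 there. The proof there takes every $\delta_i$ to be positive, as \cite{BWY23} assumes explicitly, and this implies (A2). Remark \ref{rem:A2} shows that (A2) cannot be weakened.

A \emph{strategy} is a pair $\pi=(D,R)$ of non-decreasing, c\`adl\`ag, adapted processes with $D_{0-}=R_{0-}=0$ such that
\[
D_t=\sum_{n\ge1}\Delta D_{T_n}\one_{\{T_n\le t\}}\qquad\text{and}\qquad U_t:=X_t-D_t+R_t\ge0,\qquad t\ge0 .
\]
It is \emph{admissible} if $\int_{[0,\infty)}e^{-\Lambda_t}\dd R_t<\infty$ almost surely. For a fixed $\phi>1$, define
\[
V_\pi(x,i)=\E_{x,i}\bigg[\int_{[0,\infty)}e^{-\Lambda_t}\dd D_t-\phi\int_{[0,\infty)}e^{-\Lambda_t}\dd R_t\bigg],
\qquad V(x,i)=\sup_{\pi\ \mathrm{admissible}}V_\pi(x,i).
\]
Lemma \ref{lem:cost} will show that the expectation always exists in $[-\infty,\infty)$.

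For $\mathbf b=(b_i)\in[0,\infty)^{\mathcal E}$, the \emph{double barrier strategy} $\pi^{\mathbf b}$ is constructed, one Poisson interval after another, from
\[
\Delta D_{T_n}=\big(U_{T_n-}+\Delta X_{T_n}-b_{Y_{T_n}}\big)^+,\qquad R_t=\sup_{s\le t}\,(D_s-X_s)^+ .
\]
Its value is denoted by $V_{0,\mathbf b}$. By independence, $\Delta X_{T_n}=0$ almost surely. Hence, under $\pi^{\mathbf b}$,
\begin{equation}\label{atTn}
\Delta R_{T_n}=0\qquad\text{and}\qquad U_{T_n}=U_{T_n-}\wedge b_{Y_{T_n}},\qquad n\ge1 .
\end{equation}

We can now state the theorem of Bo, Wang and Yan. It is proved in Section \ref{sec:opt}.

\begin{thm}\label{thm:main}
Under {\rm(A1)} and {\rm(A2)}, there is a vector $\mathbf b^*\in(0,\infty)^{\mathcal E}$ such that $\pi^{\mathbf b^*}$ is admissible and
\[
V_{0,\mathbf b^*}(x,i)=V(x,i)\qquad\text{for all }(x,i)\in[0,\infty)\times\mathcal E .
\]
\end{thm}

\section{Auxiliary Problem with Free Injections and a Final Cost}\label{sec:aux}

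Extend the probability space by a unit exponential variable $\mathbf e$ independent of $\mathcal F$, and put
\[
\zeta:=\inf\{t\ge0:\Lambda_t\ge\mathbf e\},\qquad X^*:=\sup_{t\le\zeta}|X_t| .
\]
Thus $\zeta$ is the lifetime of the finite chain $Y$ killed at rate $\delta_j$ in state $j$, and (A2) gives $\E_{x,i}\zeta<\infty$. Moreover, $\zeta$ is positive and independent of $N$, so almost surely it differs from every $T_n$. With $\kappa=1-1/\phi$, the auxiliary problem is to minimize
\[
C_\pi(x,i):=\E_{x,i}\big[\kappa D_\zeta+U_\zeta\big]\in[0,\infty]
\]
over all strategies $\pi$. The first lemma shows that this is equivalent to the original problem.

\begin{lem}\label{lem:cost}
We have $\E_{x,i}X^*<\infty$. A strategy with $C_\pi(x,i)<\infty$ satisfies $\E_{x,i}R_\zeta<\infty$ and is admissible. Every admissible strategy satisfies
\begin{equation}\label{VC}
V_\pi(x,i)=\phi\,\E_{x,i}X_\zeta-\phi\,C_\pi(x,i).
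\end{equation}
\end{lem}

\begin{proof}
The number of switches of $Y$ in $[0,1]$ has finite mean. Conditioning on $Y$ and using (A1) and (F1), we get $m:=\max_j\E_{0,j}\sup_{t\le1}|X_t|<\infty$. The Markov property at integer times then gives
\[
\E_{x,i}X^*\le x+m\sum_{k\ge0}\PP_{x,i}(\zeta>k)<\infty .
\]
Since $\PP_{x,i}(t\le\zeta\mid\mathcal F)=e^{-\Lambda_t}$, Tonelli's theorem yields
\[
\int_{[0,\infty)}e^{-\Lambda_t}\dd D_t=\E_{x,i}[D_\zeta\mid\mathcal F],\qquad
\int_{[0,\infty)}e^{-\Lambda_t}\dd R_t=\E_{x,i}[R_\zeta\mid\mathcal F].
\]
The second claim follows from this and from $D_\zeta+U_\zeta=X_\zeta+R_\zeta$. If $\pi$ is admissible, the same equation shows that its four terms have almost surely finite conditional means given $\mathcal F$. By \eqref{key}, the discounted payoff of $\pi$ therefore equals
\[
\phi\,\E_{x,i}[X_\zeta\mid\mathcal F]-\phi\,\E_{x,i}[\kappa D_\zeta+U_\zeta\mid\mathcal F].
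\]
This is an integrable variable minus a non-negative one, and taking expectations gives \eqref{VC}.
\end{proof}

We next consider a single period. Under $\PP_{0,i}$, put
\[
S:=T_1\wedge\zeta,\qquad M:=-\inf_{s\le S}X_s,\qquad L(x):=X_S+(x\vee M),\quad x\ge0 .
\]
Then $L(x)\ge0$ is the position at time $S$ of $x+X$ reflected at zero.

Let $\mathcal C$ be the set of functions $g:[0,\infty)\times\mathcal E\to[0,\infty)$ that are convex and non-decreasing in $x$, with $g(x,i)-\kappa x$ bounded. By convexity, the difference quotients of such a function lie in $[0,\kappa]$. We regard $g$ as the cost still to come just before a dividend decision, and define
\begin{equation}\label{P}
\mathcal Pg(x,i):=\E_{0,i}\Big[L(x)\one_{\{\zeta<T_1\}}+g\big(L(x),Y_{T_1}\big)\one_{\{T_1<\zeta\}}\Big].
\end{equation}
Note that $p_i:=\PP_{0,i}(\zeta<T_1)=\E_{0,i}e^{-\gamma\zeta}>0$. The next lemma produces the barriers.

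\begin{lem}\label{lem:one}
Let $g\in\mathcal C$ and $i\in\mathcal E$. The function $\mathcal Pg(\cdot,i)$ is finite, non-negative, convex, non-decreasing and $1$-Lipschitz. The function $x\mapsto\mathcal Pg(x,i)-\kappa x$ attains its minimum over $[0,\infty)$ at some point $b^g_i\in(0,\infty)$.
\end{lem}

\begin{proof}
The functions $L$ and $g(\cdot,j)$ are non-negative, convex, non-decreasing and $1$-Lipschitz. Functions with these four properties are stable under composition and averaging, and $L(0)\le2X^*$ is integrable. This proves the first claim.

Since $L(x)\ge x-X^*$ and $g(z,j)-\kappa z$ is bounded,
\begin{equation}\label{infty}
\mathcal Pg(x,i)-\kappa x\ \ge\ (1-\kappa)\,p_i\,x-\mathrm{const}\ \longrightarrow\ \infty\qquad\text{as }x\to\infty ,
\end{equation}
so the minimum is attained. Next, $X$ follows $X^i$ until the first switch, so $M>0$ almost surely by (F2). Since $L(x)-L(0)=(x-M)^+$, for all small $x>0$ we have
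\begin{equation}\label{zero}
\mathcal Pg(x,i)-\mathcal Pg(0,i)\ \le\ \E_{0,i}(x-M)^+\ \le\ x\,\PP_{0,i}(M<x)\ <\ \kappa x .
\end{equation}
Hence $0$ is not a minimizer.
\end{proof}

\section{Optimality of a Regime-modulated Double Barrier Strategy}\label{sec:opt}

At a dividend date, the surplus may be lowered from $z$ to any $y\in[0,z]$ at cost $\kappa(z-y)$. The following lemma solves the corresponding Bellman equation.

\begin{lem}\label{lem:fix}
There exist $g\in\mathcal C$ and $\mathbf b^*\in(0,\infty)^{\mathcal E}$ such that, with $w:=\mathcal Pg$,
\begin{equation}\label{bell}
\kappa(z-y)+w(y,i)\ \ge\ g(z,i),\qquad 0\le y\le z,\quad i\in\mathcal E,
\end{equation}
with equality when $y=z\wedge b_i^*$.
\end{lem}

\begin{proof}
For $g\in\mathcal C$, define
\[
\mathcal Tg(z,i):=\min_{0\le y\le z}\big\{\kappa(z-y)+\mathcal Pg(y,i)\big\}.
\]
By Lemma \ref{lem:one}, the function $h(y)=\mathcal Pg(y,i)-\kappa y$ is convex and minimal at $b=b_i^g$, and hence non-increasing on $[0,b]$. The minimum defining $\mathcal Tg$ is therefore attained at $y=z\wedge b$, and
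\[
\mathcal Tg(z,i)=\kappa z+h(z\wedge b)=\kappa(z-b)^++\mathcal Pg(z\wedge b,i).
\]
The first expression is convex and differs from $\kappa z$ by a bounded function. The second is non-negative and non-decreasing. Thus $\mathcal T$ maps $\mathcal C$ into itself.

The set $\mathcal C$ contains $(x,i)\mapsto\kappa x$ and is complete for the uniform distance. By \eqref{P},
\[
\|\mathcal Tg_1-\mathcal Tg_2\|_\infty\le\|\mathcal Pg_1-\mathcal Pg_2\|_\infty\le\big(1-\min_ip_i\big)\|g_1-g_2\|_\infty .
\]
Banach's theorem gives $g\in\mathcal C$ with $\mathcal Tg=g$, and we take $b_i^*=b_i^g$.
\end{proof}

It remains to apply \eqref{bell} along an arbitrary strategy.

\medskip
\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $g$, $w$ and $\mathbf b^*$ from Lemma \ref{lem:fix}, and write $\pi^*=\pi^{\mathbf b^*}$. Fix $(x,i)$ and a strategy $\pi=(D,R)$. For $n\ge0$, define the non-negative variables
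\[
H_n:=\big(\kappa D_\zeta+U_\zeta\big)\one_{\{\zeta<T_n\}}+\big(\kappa D_{T_n}+w(U_{T_n},Y_{T_n})\big)\one_{\{T_n<\zeta\}} .
\]
We claim that
\begin{equation}\label{sub}
w(x,i)\le\E_{x,i}H_0\le\E_{x,i}H_1\le\cdots,\qquad\text{with equality throughout if }\pi=\pi^* .
\end{equation}
The first relation holds because $H_0=w(x+R_0,i)$, and $R_0=0$ under $\pi^*$. On $\{\zeta<T_n\}$ we have $H_{n+1}=H_n$. So consider the event $\{T_n<\zeta\}$, and put
\[
S_n:=T_{n+1}\wedge\zeta,\qquad Z_n:=X_{S_n}-D_{T_n}+R_{S_n}.
\]
Thus $Z_n$ is the surplus at the end of the period, before any dividend is deducted. Since $D$ and $R$ are non-decreasing and $U\ge0$,
\[
R_{S_n}\ \ge\ R_{T_n}\vee\sup_{T_n\le s\le S_n}(D_{T_n}-X_s).
\]
For $\pi^*$ this is an equality, by the definition of its injections and \eqref{atTn}. Adding $X_{S_n}-D_{T_n}$ to both sides gives
\begin{equation}\label{lindley}
Z_n\ \ge\ L_n:=X_{S_n}-X_{T_n}+\Big(U_{T_n}\vee\sup_{T_n\le s\le S_n}(X_{T_n}-X_s)\Big).
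\end{equation}

If $\zeta<T_{n+1}$, then $H_{n+1}=\kappa D_{T_n}+Z_n$. If $T_{n+1}<\zeta$, then $\Delta D_{T_{n+1}}=Z_n-U_{T_{n+1}}\ge0$, and \eqref{bell} with $z=Z_n$ and $y=U_{T_{n+1}}$ gives $H_{n+1}\ge\kappa D_{T_n}+g(Z_n,Y_{T_{n+1}})$. For $\pi^*$ this too is an equality, because $U_{T_{n+1}}=Z_n\wedge b^*_{Y_{T_{n+1}}}$ by \eqref{atTn}. As $g$ is non-decreasing, \eqref{lindley} now yields
\begin{equation}\label{step}
H_{n+1}\ \ge\ \kappa D_{T_n}+L_n\one_{\{\zeta<T_{n+1}\}}+g(L_n,Y_{T_{n+1}})\one_{\{T_{n+1}<\zeta\}}\qquad\text{on }\{T_n<\zeta\},
\end{equation}
with equality for $\pi^*$.

Condition on $\mathcal F_{T_n}$ and on the event $\{T_n<\zeta\}=\{\Lambda_{T_n}<\mathbf e\}$. By the strong Markov property and the lack of memory of $\mathbf e$, the quadruple
\[
\big(X_{T_n+\cdot}-X_{T_n},\ Y_{T_n+\cdot},\ T_{n+1}-T_n,\ \zeta-T_n\big)
\]
then has the law of $(X,Y,T_1,\zeta)$ under $\PP_{0,Y_{T_n}}$. By \eqref{P}, the right side of \eqref{step} has conditional mean $\kappa D_{T_n}+\mathcal Pg(U_{T_n},Y_{T_n})=H_n$. This proves \eqref{sub}.

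Almost surely, $H_n=\kappa D_\zeta+U_\zeta$ for all large $n$. For $\pi^*$, Fatou's lemma and \eqref{sub} give $C_{\pi^*}(x,i)\le w(x,i)<\infty$, so $\pi^*$ is admissible by Lemma \ref{lem:cost}.

Now let $\pi$ be any strategy with $C_\pi(x,i)<\infty$, and put $K=\max_jw(0,j)$. Since $w$ is $1$-Lipschitz,
\[
H_n\ \le\ K+D_{T_n\wedge\zeta}+U_{T_n\wedge\zeta}\ =\ K+X_{T_n\wedge\zeta}+R_{T_n\wedge\zeta}\ \le\ K+X^*+R_\zeta .
\]
This bound is integrable by Lemma \ref{lem:cost}, so dominated convergence and \eqref{sub} give $C_\pi(x,i)\ge w(x,i)$. The same inequality is trivial when $C_\pi(x,i)=\infty$. Hence $\pi^*$ minimizes $C_\pi(x,i)$, and \eqref{VC} gives
\[
V(x,i)=V_{0,\mathbf b^*}(x,i)=\phi\,\E_{x,i}X_\zeta-\phi\,w(x,i).
\]
Since $\mathbf b^*$ does not depend on the starting point, the theorem follows.
\end{proof}

We close with two comments on the hypotheses.

\begin{rem}\label{rem:A2}\rm
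Assumption (A2) is necessary. If it fails, then $\Lambda\equiv0$ for some initial state. Under any $\pi^{\mathbf b}$ we have $U_{T_n}\le B:=\max_jb_j$ for $n\ge1$. No $X^j$ is a subordinator, so the conditional probability, given $\mathcal F_{T_n}$, that $X$ falls below $X_{T_n}-B-1$ before $T_{n+1}$ is bounded away from zero. Each such fall forces an injection of at least $1$. By the conditional Borel--Cantelli lemma, $R_\infty=\infty$ almost surely. Thus no double barrier strategy is admissible from that state.
\end{rem}

\begin{rem}\rm
In the proof of Theorem \ref{thm:main}, spectral positivity was used only in \eqref{zero}, and the sign of $J_{ij}$ was not used at all. For arbitrary L\'evy processes $X^i$ and real jumps $J_{ij}$, under (A1) and (A2), the same proof gives an optimal double barrier strategy with $\mathbf b^*\in[0,\infty)^{\mathcal E}$. For positive discount rates, this extension is contained in \cite{Noba26}.
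\end{rem}

\end{document}
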